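# Fixed-parameter estimation and variable selection in high dimensional regression with latent factors and biclique-free covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear regression with $T$ observations, $p$ regressors and at most $k$ non-zero coefficients, where the regressors may be arbitrarily collinear. They follow an approximate factor model with $r$ factors of any strength. The idiosyncratic covariance matrix is unknown, and is only required to have no $d\times d$ submatrix of non-zero entries. We assume sub-Gaussian type concentration, exogenous sub-Gaussian errors of scale $\sigma$, and $T\ge Ck^2(1+rk^4)\log p$. Given bounds on $k$, $r$ and $d$, a randomized algorithm then attains prediction error of order $\sigma^2(k\log p+rk^4)/T$ in $\varphi(k,r,d)\,p^3T$ operations. No eigenvalue enters the sample size, the error or the operation count, but $\varphi$ is exponential in $dk$. With a known number of signals and an identifiability margin, the true model is recovered. The condition on the zero pattern is sharp. Under the randomized exponential time hypothesis, a subgraph-closed class of covariance graphs admits a fixed-parameter algorithm with accurate $k$-sparse output if and only if it excludes some complete bipartite graph.

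**Keywords:** large dimensional regression, approximate factor model, sparse covariance matrix, collinearity, model selection, fixed-parameter tractability.

## 1 Introduction

This paper asks which structures on the covariance matrix of the regressors make high dimensional regression computationally feasible. Best subset selection attains the minimax prediction rate whatever the collinearity (Raskutti et al. (2011)), but it runs of order $p^k$ regressions. The Lasso is fast, but its guarantees need a restricted eigenvalue condition (Bickel et al. (2009)). Such conditions are doubtful for economic data, where information often sits in spreads between nearly identical series.

Dendramis et al. (2021) propose to use sparsity of the covariance matrix as the basis for estimation and selection. They invert a thresholded covariance estimate, following Bickel and Levina (2008). Their proofs require eigenvalues bounded away from zero and infinity, and fewer than $(T/\log p)^{1/3}$ non-zero entries per row. They also suggest, without theory, an extension to pervasive factors based on Fan et al. (2013). This leaves open whether covariance structure can replace eigenvalue conditions, and which structures can do so.

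Two strands of literature are closest. The first exploits sparse or factor dependence while retaining regularity conditions. Jin et al. (2014) screen connected subgraphs of a thresholded Gram matrix. Chudik et al. (2018) test one covariate at a time and restrict the number of covariates correlated with the signals. Fan et al. (2020) remove pervasive factors by principal components and apply a penalized regression to a well conditioned remainder.

The second strand treats ill conditioned designs directly. Kelner et al. (2021) handle precision matrices of small treewidth, and Chandrasekaran et al. (2025) handle randomly placed signals. Kelner et al. (2023) allow a few outlying eigenvalues of a known covariance matrix. For an arbitrary one they obtain running time about $p^{k-\Omega(1/k)}$. Kelner et al. (2024) allow an unknown covariance matrix that is diagonal plus low rank, or has few outlying eigenvalues. Their algorithm is polynomial in $k$, which ours is not. However, neither of those two classes contains the sparse matrices, which can have of order $p$ near dependencies.

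We make three contributions. First, we treat the approximate factor model with no condition on eigenvalues or on factor strength. The running time is *fixed-parameter*, meaning that the exponent of $p$ does not depend on $k$ or $r$. Second, the rows of the idiosyncratic covariance matrix need not be sparse. It is enough that its graph excludes a large complete bipartite graph, or biclique. Third, we prove a converse. Under a standard complexity hypothesis, this characterizes the subgraph-closed classes of zero patterns on which model selection is fixed-parameter tractable.

The main idea is to avoid estimating the factors or the covariance graph, neither of which need be estimable. We merge small groups of regressors whose partial canonical correlation is large. The conditioning variables are a few randomly drawn regressors, which act as proxies for the factors. Groups that remain correlated with too many others become more likely to be drawn. We show that one of a logarithmic number of draws works for all the true regressors at once.

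Several ingredients have earlier sources. Clustering regressors by canonical correlation was proposed by Bühlmann et al. (2013). The reweighting scheme is that of Clarkson (1995), and Lemma 5 adapts the leverage score argument of Cohen et al. (2015). Lemma 3 uses the counting argument of Kővári et al. (1954). Excluding a biclique is known to help in some graph problems (Telle and Villanger (2019)). Our hardness reduction starts from an encoding of the type used by Natarajan (1995) and Gupte and Vaikuntanathan (2021).

Section 2 defines the estimator and Section 3 gives its properties. Section 4 treats exact selection and Section 5 gives extensions. Section 6 contains the converse, and Section 7 concludes. Proofs are in the Appendix.

## 2 Estimation by thresholding and reweighting

Consider the model

$$y_t=\sum_{i=1}^p\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$

or $y=X\beta+u$ in matrix form. The support $S$ of $\beta$ has at most $k$ elements, where $1\le k\le p$ and $p\ge3$. Each $x_t$ has mean zero and covariance matrix $\Sigma$. Write $\|a\|_\Sigma^2=a'\Sigma a$, so that $\|\hat\beta-\beta\|_\Sigma^2$ is the out of sample prediction error.

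Let $\mathcal Q(r,d,M)$, with $M\ge1$, be the class of covariance matrices of random vectors

$$x=\Lambda f+e,\qquad f\in\mathbb R^r,\qquad \Psi\preceq \operatorname{Var}(e)\preceq M\Psi,\tag{2}$$

where $\Psi$ is positive semidefinite and has no $d\times d$ submatrix whose entries are all non-zero. The loadings $\Lambda$ are arbitrary, $f$ may be correlated with $e$, and $\Psi$ and $\Sigma$ may be singular. The main case is $M=1$. Larger $M$ allows the zero pattern to hold only up to spectral equivalence.

The graph of a symmetric matrix joins $i\ne j$ when entry $(i,j)$ is non-zero. If the graph of $\Psi$ does not contain the biclique $K_{a,a}$, we may take $d=2a$. Thus $d=4$ covers all forests and $d=6$ covers all planar graphs, whatever their degrees. If $\Psi$ has at most $s$ non-zero entries per row, we may take $d=s+1$.

An example shows the difficulty. With independent standard normal $a_i$, $b_i$ and $f$, put

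$$x_{2i-1}=a_i,\qquad x_{2i}=a_i+\epsilon f+\epsilon^2b_i,\qquad y=b_1-b_2+u.$$

Then $\Sigma\in\mathcal Q(1,3,1)$ and $k=4$. For small $\epsilon$, every covariance with $y$ is negligible and principal components do not reveal $f$. Yet the factor dominates every spread $x_{2i}-x_{2i-1}$, and the signal appears only after it has been cancelled.

For an index set $A$, let $P_A$ be the projection on the span of the corresponding columns of $X$. Given a conditioning set $W$, put

$$Q_A=P_{W\cup A}-P_W,\qquad \hat\rho_W(A,B)=\|Q_AQ_B\|.$$

This is the largest sample partial canonical correlation between $A$ and $B$. The algorithm uses the constants

$$\lambda=\frac1{32k},\quad \eta=\frac\lambda8,\quad w=\frac{32kr}{\eta^2},\quad L=2k(w+1)+r,\quad \zeta=\frac{\eta^2}{384kL^2},$$

$$m=\left\lceil\left(3M^2k^3/\zeta^2\right)^d\right\rceil,\quad J=\lceil8k^2\log_2p\rceil,\quad N_1=1,\quad N_l=kJm\sum_{a=1}^{l-1}N_aN_{l-a}.\tag{3}$$

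The last is the Catalan recursion, so $N_l\le(4kJm)^{l-1}$.

We maintain a family $\mathcal C$ of non-empty index sets of size at most $k$, called *clusters*. Clusters may overlap. Given $W$, two clusters are *linked* if

$$\hat\rho_W(A,B)>\lambda\sqrt{|A|+|B|}.\tag{4}$$

A cluster is *quiet* if, for each $b\le k$, it is linked to at most $mN_b$ clusters of size $b$.

**Algorithm 1: Clusters and proxies.** The input is a set $G$ with $|G|\le k$.

1. Let $\mathcal C$ be the family of singletons and let $Z=\emptyset$. Run $k$ stages. Each stage gives every cluster weight 1, runs $J$ rounds of steps 2–4, and ends with step 5.
2. Let $\mu$ be the distribution on $\mathcal C$ proportional to the weights. Call an index *heavy* if the clusters containing it have $\mu$-mass above $1/m$. Call a cluster *light* if it contains no heavy index.
3. Draw $w$ clusters independently from $\mu$. Let $W$ be the union of $G$ and the light ones among them. Accept $W$ if the clusters that are light and not quiet have $\mu$-mass at most $1/(2k)$. Otherwise draw again, keeping the $J$-th draw in any case.
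4. Double the weight of every cluster that is light and not quiet. Add the heavy indices and the elements of $W$ to $Z$. Record the pair $(W,\mathcal C)$.
5. Add $A\cup B$ to $\mathcal C$ whenever $A$ and $B$ are disjoint, $|A|+|B|\le k$, and in some round of this stage they were linked and both quiet.

Algorithm 1 does not use $y$. The set $G$ is a guess of some true regressors, and $Z$ lists the candidates for the next guess.

**Algorithm 2: Search and estimation.**

1. Run Algorithm 1 with $G=\emptyset$. If $r\ge1$, then whenever a run with $|G|<k$ returns $Z$, also run it with $G\cup\{i\}$ for each $i\in Z\setminus G$. Each distinct input is run once.
2. For every recorded pair $(W,\mathcal C)$, explore the following tree from the root $A=\emptyset$. At node $A$, give each cluster $B$ disjoint from $A$ the score $\|Q_B(I-P_{W\cup A})y\|$. For each $b\le k-|A|$, create a child $A\cup B$ for each of the $kmN_b+1$ best clusters of size $b$, or for all of them if there are fewer. Put $W\cup A$ in a list $\mathcal L$ for every node $A$.
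3. Let $\hat\beta$ be a least squares estimate on a member of $\mathcal L$ with the smallest residual sum of squares.

When $r=0$, we have $w=0$ and $W=\emptyset$, and the procedure is deterministic. In all cases $|W|\le2kw$.

## 3 Theoretical properties

We use the following assumptions.

**Assumption 1** *$\Sigma\in\mathcal Q(r,d,M)$ and $|S|\le k$. The numbers $k,r,d,M$ are given to the algorithm.*

**Assumption 2** *There is $c_0>0$ such that, for all $a\in\mathbb R^p$ and $0<\epsilon\le1$,*

$$\Pr\left(\left|T^{-1}\|Xa\|^2-\|a\|_\Sigma^2\right|>\epsilon\|a\|_\Sigma^2\right)\le2\exp(-c_0T\epsilon^2).$$

**Assumption 3** *$E[\exp(v'u)\mid X]\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^T$.*

Assumption 1 needs only upper bounds. The loadings, the zero pattern and $\sigma$ are unknown. Assumption 2 is preserved by linear transformations of $x_t$, so it does not restrict collinearity. By Bernstein's inequality, it holds for independent observations when the sub-Gaussian norm of $a'x_t$ is at most a fixed multiple of $\|a\|_\Sigma$. By the Hanson–Wright inequality, it also holds for stationary Gaussian series whose spectral density is at most a fixed multiple of $\Sigma$. Assumption 3 makes the regressors strictly exogenous, and is relaxed in Section 5.3.

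Below, $C$ denotes sufficiently large constants that depend only on $c_0$.

**Theorem 1** *Let Assumptions 1–3 hold in model (1), and suppose that*

$$T\ge Ck^2(1+rk^4)\log p.\tag{5}$$

*Algorithm 2 uses at most $(m\log p)^{Ck}p^2T$ arithmetic operations. It returns a vector with at most $k+2kw=k+O(rk^4)$ non-zero entries. With probability at least $1-4/p$,*

$$\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2\,\frac{k\log p+rk^4}{T}.\tag{6}$$

Since $(\log p)^{a}\le a^ap$ for $a>0$, the operation count is at most

$$\big(2Mk(r+1)\big)^{Cdk}\,p^3T.$$

Nothing depends on $\Lambda$, on the eigenvalues of $\Psi$, or on the size of $\beta$. The parameters $d$ and $M$ affect only the computation.

Taking $r=0$ and $\Psi$ proportional to the identity makes $M$ the condition number of $\Sigma$. Theorem 1 then moves the condition number from the sample size to the running time. Kelner et al. (2023) raise this possibility after their Theorem 3.2.

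## 4 Refinement for exact variable selection

The estimator $\hat\beta$ may include proxies that are not signals. One more step removes them.

**Algorithm 3: Support recovery.**

1. Compute $\mathcal L$ by Algorithm 2.
2. Among all sets of size at most $k$ contained in some member of $\mathcal L$, return a set $\hat S$ with the smallest residual sum of squares.

Define the loss of fit per omitted signal by

$$\tau=\min\left\{\frac{\|c-\beta\|_\Sigma^2}{|S\setminus D|}:\ |D|\le k+2kw,\ S\not\subseteq D,\ \operatorname{supp}(c)\subseteq D\right\}.$$

**Theorem 2** *Under the conditions of Theorem 1, suppose that $|S|=k$ and $\tau>C\sigma^2(\log p)/T$. Then $\hat S=S$ with probability at least $1-5/p$. The operation count of Theorem 1 still applies.*

For $r=0$, this is a population version of the margin used to analyse exhaustive search (Guo et al. (2020)). With factors, the margin must hold against somewhat larger rival models. If $f$ and $e$ are uncorrelated, then $\tau\ge\lambda_{\min}(\operatorname{Var}e)\min_{i\in S}\beta_i^2$, so the usual minimum signal condition is sufficient.

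## 5 Further extensions

### 5.1 Row sparse idiosyncratic covariance

Suppose that $\Psi$ has at most $s\ge1$ non-zero entries per row. Lemma 3 shows that $m=\lceil sM^2k^3/\zeta^2\rceil$ can replace the value in (3). Theorems 1 and 2 then hold with $(2sMk(r+1)\log p)^{Ck}p^2T$ operations. No relation between $s$ and $T$ is needed.

### 5.2 The rate of exhaustive search

If $rk^3\le\log p$, the bound (6) is of order $\sigma^2k(\log p)/T$. Otherwise exhaustive search needs at most $p^k\le\exp(rk^4)$ regressions. It attains the same order, by Section 8.2.4 with $D^*=S$ and no conditioning sets. Hence, under (5), the rate $\sigma^2k(\log p)/T$ is always attainable in fixed-parameter time.

### 5.3 Predetermined regressors

In place of Assumption 3, suppose that $(x_t,u_t)$ has mean zero and covariance matrix $\operatorname{diag}(\Sigma,\sigma^2)$, and satisfies Assumption 2. Apply Lemma 1 and (7) to this vector. They give $\|P_Du\|^2\le C\sigma^2|D|\log p$ for all $|D|\le2L$, with probability at least $1-1/p$.

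The proof of Theorem 1 uses the errors only through (11) and (13). Now (11) holds with $\nu=C\sigma^2(1+rk^4)\log p$, and the left side of (13) is at most $k\nu$. So Theorem 1 holds with the error bound $C\sigma^2k(1+rk^4)(\log p)/T$.

## 6 Computational aspects and the limits of covariance sparsity

Fix $c_0$ small enough that Assumption 2 covers independent observations that are linear images of vectors of independent random signs. We consider data with rational entries.

Call a class of designs *tractable* if there are a function $\varphi$, a constant $c$ and a randomized algorithm with the following properties. Given $k$ and $p\ge12$, it asks for at most $\varphi(k)p^c$ observations. It runs in time $\varphi(k)\ell^c$, where $\ell$ is the length of the data in bits. Whenever the design is in the class, $|S|\le k$ and Assumptions 2 and 3 hold, it returns with probability at least $2/3$ a vector with at most $k$ non-zero entries and prediction error at most $\sigma^2$.

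The randomized exponential time hypothesis (ETH) states that, for some $\epsilon>0$, no bounded error algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{\epsilon n})$. Counting variables instead of clauses gives an equivalent statement (Impagliazzo et al. (2001)).

**Theorem 3** *Let $\mathcal G$ be a class of graphs closed under relabelling and taking subgraphs. Consider the designs for which the graph of $\Sigma$ lies in $\mathcal G$.*

*(a) If $\mathcal G$ omits some biclique, this class is tractable.*

*(b) If $\mathcal G$ contains every biclique, it is not tractable unless the randomized ETH fails.*

*(c) Under the same hypothesis, the class of pure factor designs, with $e=0$ and $r=k(k+1)/2$, is not tractable.*

Parts (a) and (b) place the boundary at the presence of large bicliques, whatever the number of non-zero entries per row. Part (c) shows that the output size in Theorem 1 cannot in general be reduced to $k$ when factors are present.

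The next result uses no complexity hypothesis and puts no limit on the size of the fitted model. It shows that a bipartite zero pattern does not help even for prediction.

**Theorem 4** *Consider $T$ independent Gaussian observations with independent $N(0,\sigma^2)$ errors. Suppose an estimator has prediction error at most $\epsilon\sigma^2$, with probability at least $1-\alpha$, whenever there are $2p$ regressors, at most $2k$ signals and a bipartite covariance graph. Then one call to it gives an estimator for $p$ regressors with unit variances, arbitrary correlations and at most $k$ signals. Its error is at most $2\epsilon\sigma^2$ with probability at least $1-\alpha-1/p$.*

## 7 Conclusion

Covariance structure can replace eigenvalue conditions in sparse regression. A bounded number of factors, together with an idiosyncratic graph that has no large biclique, gives the accuracy of exhaustive search in fixed-parameter time. Under the randomized ETH, no subgraph-closed class containing all bicliques allows this with $k$-sparse output. The contribution is theoretical: the constants in (3) are too large for direct use, and we report no simulations. We do not know whether prediction over $\mathcal Q(r,d,M)$ is possible, at comparable sample sizes, in time polynomial in $k$.

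## 8 Appendix

### 8.1 Auxiliary lemmas

For subspaces $U,V,V'$ of an inner product space, project $U$ and $V$ on the orthogonal complement of $V'$. Let $\rho(U,V\mid V')$ be the largest cosine between non-zero vectors of the two images, or zero if either image is trivial.

Population quantities refer to the span of the entries of $f$ and $e$ in (2), with the covariance inner product. Let $F$ be the span of the factors. Let $V_A$ and $E_A$ be the spans of $\{x_i:i\in A\}$ and $\{e_i:i\in A\}$. Write $\Pi_A$ for the projection on $E_A$, and $\Pi(U)$ for the projection on a subspace $U$. Put $\rho_W(A,B)=\rho(V_A,V_B\mid V_W)$. We call $A$ *exposed* given $W$ if

$$\rho(V_A,F\mid V_W)>\eta.$$

**Lemma 1** *Suppose two positive semidefinite inner products on a finite dimensional space satisfy $\big|\|v\|_*^2-\|v\|^2\big|\le\epsilon\|v\|^2$ for all $v$, with $\epsilon<1$. Then their values of $\rho(U,V\mid V')$ differ by at most $2\epsilon$.*

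**Proof.** The squared distances to $V'$ are infima of squared norms, so they satisfy the same inequality. We may therefore take $V'=\{0\}$. The two norms vanish on the same vectors. If $\|a\|=\|v\|=1$, polarization gives $|\langle a,v\rangle_*-\langle a,v\rangle|\le\epsilon$. Also $\big|\|a\|_*\|v\|_*-1\big|\le\epsilon$, so the starred cosine is within $\epsilon$ of $\langle a,v\rangle_*$. ∎

**Lemma 2** *Under Assumption 2 and (5), there is an event $\mathcal E$, depending only on $X$ and of probability at least $1-1/p$, on which the following hold. For every $a$ with at most $n\le3L$ non-zero entries,*

$$\left|T^{-1}\|Xa\|^2-\|a\|_\Sigma^2\right|\le\epsilon_n\|a\|_\Sigma^2,\qquad \epsilon_n=C_0\sqrt{n(\log p)/T}\le\tfrac12,\tag{7}$$

*where $C_0$ depends only on $c_0$. For all non-empty $A,B$ of size at most $k$, and all $|W|\le2kw$,*

$$|\hat\rho_W(A,B)-\rho_W(A,B)|\le\tfrac\lambda2\sqrt{|A|+|B|}.\tag{8}$$

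**Proof.** Almost surely, $Xa=0$ for all $a$ in the kernel of $\Sigma$. For each support of size $n$, take a $1/4$-net of the $\Sigma$-unit sphere modulo that kernel, with at most $9^n$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. So (7) fails with probability at most $\sum_{n\ge1}2(9p)^np^{-c_0C_0^2n/4}$, which is below $1/p$ for large $C_0$. The bound $\epsilon_n\le1/2$ follows from (5).

By Lemma 1, the left side of (8) is at most $2\epsilon_n$, where $n=|A\cup B\cup W|\le(|A|+|B|)(1+2kw)$. Condition (5) now gives (8). ∎

The next lemma is the only place where the zero pattern is used.

**Lemma 3** *Let $B$ be a random index set with $|B|\le k$ and $\Pr(i\in B)\le1/m$ for every $i$. Then $\|E\,\Pi_B\|_F\le\zeta$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof.** Put $\pi_i=\Pr(i\in B)/k$, so that $\sum_i\pi_i\le1$ and $\pi_i\le1/m$. Let $\theta=\sum_{i,j}\pi_i\pi_j1\{\Psi_{ij}\ne0\}$. By Jensen's inequality,

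$$\theta^d\le\sum_i\pi_i\Big(\sum_j\pi_j1\{\Psi_{ij}\ne0\}\Big)^d=\sum_{j_1,\dots,j_d}\pi_{j_1}\cdots\pi_{j_d}\sum_i\pi_i\prod_{l=1}^d1\{\Psi_{ij_l}\ne0\}.$$

Tuples with a repeated index contribute at most $\binom d2/m$. For any other tuple, at most $d-1$ rows $i$ give a non-zero product. Hence $\theta^d\le d^2/m$, and $\theta\le3m^{-1/d}$. In the setting of Section 5.1 we have directly $\theta\le s/m$. In both cases $M^2k^3\theta\le\zeta^2$.

Let $e_1^0,\dots,e_p^0$ have Gram matrix $\Psi$, and let $\Pi_B^0$ project on the span of $\{e_i^0:i\in B\}$. Take an independent copy $B'$ of $B$. Then $\operatorname{tr}(\Pi_B^0\Pi_{B'}^0)\le k$, and this trace vanishes unless $\Psi_{ij}\ne0$ for some $i\in B$ and $j\in B'$. That event has probability at most $k^2\theta$. Therefore

$$\|E\,\Pi_B^0\|_F^2=E\operatorname{tr}(\Pi_B^0\Pi_{B'}^0)\le k^3\theta.$$

By (2), the linear map $\Gamma:e_i^0\mapsto e_i$ is well defined and satisfies $\|v\|\le\|\Gamma v\|\le\sqrt M\|v\|$. For any $z$, taking the supremum over non-zero $v$ in the range of $\Pi_B^0$,

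$$\|\Pi_Bz\|=\sup_v\frac{|\langle z,\Gamma v\rangle|}{\|\Gamma v\|}\le\|\Pi_B^0\Gamma^*z\|.$$

Thus $0\preceq E\,\Pi_B\preceq\Gamma(E\,\Pi_B^0)\Gamma^*$, and $\|E\,\Pi_B\|_F^2\le M^2k^3\theta\le\zeta^2$. ∎

**Lemma 4** *(a) Throughout a run of Algorithm 1, each index lies in at most $N_l$ clusters of size $l$. (b) On $\mathcal E$, for any $|W|\le2kw$, every cluster that is not exposed is quiet.*

**Proof.** (a) Use induction on $l$. A cluster of size $l\ge2$ containing $i$ was formed as $A\cup B$, where $i\in A$, $A$ was quiet in some round, and $B$ was linked to it in that round. For $|A|=a$ there are at most $N_a$ choices of $A$, $kJ$ rounds, and $mN_{l-a}$ choices of $B$. Summing over $a$ gives $N_l$.

(b) Let $A$ be a cluster that is not exposed. Put $U=F+V_A+V_W$, which has dimension at most $L$. We first show that a cluster $B$ with $\|\Pi(U)\Pi_B\|\le\eta$ is not linked to $A$.

Let a bar denote the residual after projecting out $V_W$. Write $v\in V_B$ as $\phi+z$, with $\phi\in F$ and $z\in E_B$. The vectors $\bar v$ and $z$ have the same component orthogonal to $U$. Hence $\|\bar v\|\ge\sqrt{1-\eta^2}\,\|z\|$, and so $\|z\|\le\frac32\|\bar v\|$. Also $\|\bar\phi\|\le\|\bar v\|+\|z\|$. A unit residual $\bar a$ of a vector in $V_A$ lies in $U$, so

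$$|\langle\bar a,\bar v\rangle|=|\langle\bar a,\bar\phi\rangle+\langle\bar a,z\rangle|\le\eta\|\bar\phi\|+\eta\|z\|\le4\eta\|\bar v\|.$$

Thus $\rho_W(A,B)\le\lambda/2$, and (8) shows that $B$ is not linked to $A$.

Now suppose that more than $mN_b$ clusters of size $b$ are linked to $A$, and let $B$ be uniform among them. By (a), Lemma 3 applies. Each of these clusters has $\operatorname{tr}(\Pi(U)\Pi_B)>\eta^2$, so

$$\eta^2<\operatorname{tr}\big(\Pi(U)\,E\,\Pi_B\big)\le\sqrt L\,\zeta.$$

This contradicts the definition of $\zeta$. ∎

**Lemma 5** *Let $r\ge1$ and $|G|\le k$. Let $B_0,\dots,B_w$ be independent copies of a random set as in Lemma 3. Then $B_0$ is exposed given $G\cup B_1\cup\dots\cup B_w$ with probability at most $1/(4k)$.*

**Proof.** Put $F'=F+V_G$. Form the orthogonal direct sum

$$\mathcal K=F'\oplus E_{B_0}\oplus\dots\oplus E_{B_w},$$

and let $\Gamma$ map an element of $\mathcal K$ to the sum of its components. The operator $\Gamma^*\Gamma-I$ has zero diagonal blocks. Its other blocks are the orthogonal projections of one summand on another. By Lemma 3,

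$$E\|\Gamma^*\Gamma-I\|_F^2\le w(w+1)\zeta^2+2(w+1)\sqrt{r+k}\,\zeta\le3L^2\zeta.$$

By Markov's inequality, the event $\mathcal O=\{\|\Gamma^*\Gamma-I\|_F\le\eta/4\}$ has probability at least $1-1/(8k)$.

Inside $\mathcal K$, represent $x_i$, for $i\in B_j$, by $(\Lambda f)_i\in F'$ plus $e_i\in E_{B_j}$. Let $\tilde V_j$ be the span of these vectors, so that $\Gamma\tilde V_j=V_{B_j}$. Define, in $\mathcal K$,

$$\ell_j=\rho\Big(\tilde V_j,F\ \Big|\ V_G+\sum_{l\ne j}\tilde V_l\Big).$$

We claim that

$$\sum_{j=0}^w\ell_j^2\le r.\tag{9}$$

Project out $V_G$, which is a subspace of $F'$. The image of $F$ has an orthonormal basis $\phi$ with at most $r$ entries. If it is empty, (9) is trivial. The image of $\tilde V_j$ is spanned by the entries of a vector $\Lambda_j\phi+z_j$, where $\phi,z_0,\dots,z_w$ are mutually uncorrelated.

Suppose first that each $\operatorname{Var}(z_j)$ is non-singular. Put $H_j=\Lambda_j'\operatorname{Var}(z_j)^{-1}\Lambda_j$ and $H=I+\sum_jH_j$. The residual covariance of $\phi$ is $H^{-1}$ given all blocks, and $(H-H_j)^{-1}$ given all but block $j$. Therefore

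$$\ell_j^2=\max_{a\ne0}\left(1-\frac{a'H^{-1}a}{a'(H-H_j)^{-1}a}\right)=\lambda_{\max}(H^{-1}H_j)\le\operatorname{tr}(H^{-1}H_j).$$

Summing over $j$ gives (9).

In the singular case, add uncorrelated noise of variance $\epsilon$ to each entry of each $z_j$, and let $\epsilon\downarrow0$. Both residual covariances converge to their unperturbed values. So the variance ratio converges for each $a$ whose limiting denominator is positive. Hence $\ell_j^2$ is at most the lower limit of its perturbed values, and (9) follows.

On $\mathcal O$, Lemma 1 shows that $B_j$ can be exposed given $G$ and the other sets only if $\ell_j>\eta/2$. By (9), this happens for at most $4r/\eta^2$ values of $j$. The sets are exchangeable and $\mathcal O$ is symmetric in them. The required probability is therefore at most

$$\frac1{8k}+\frac{4r}{\eta^2(w+1)}\le\frac1{4k}.\qquad∎$$

We also use the following consequence of the inequality of Hsu et al. (2012). Let $P$ be a projection of rank at most $n$, determined by $X$ and by randomness independent of the data. Under Assumption 3, conditionally on these,

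$$\Pr\left(\|Pu\|^2>\sigma^2(2n+3z)\right)\le e^{-z},\qquad z>0.\tag{10}$$

### 8.2 Proof of Theorem 1

#### 8.2.1 Operation count

Note that $m\ge L\ge\max(k,w)$. A round has at most $km$ heavy indices, so $|Z\setminus G|\le2k^2Jm$. Hence Algorithm 1 is run at most $(4k^2Jm)^k$ times. Each run has $kJ$ rounds, with at most $J$ draws per round.

By Lemma 4(a), $|\mathcal C|\le kp(4kJm)^k$. Each draw requires (4) to be tested for at most $|\mathcal C|^2$ pairs. Since $kmN_b+1\le(4kJm)^b$, each search tree has at most $(8kJm)^k$ nodes, and each node requires at most $|\mathcal C|$ scores.

A test of (4) is a test of positive semidefiniteness. Such a test, a squared score or a regression takes $O(TL^3)$ operations by Gaussian elimination. The total is at most $(m\log p)^{Ck}p^2T$.

#### 8.2.2 Existence of a good round

Call a recorded pair $(W,\mathcal C)$ *good* if $S\setminus W$ can be partitioned into clusters that are quiet and pairwise unlinked. We show that, for $X\in\mathcal E$, a good pair exists with probability at least $1-1/p$ over the draws.

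Let $r\ge1$. In step 3 of Algorithm 1, replace any drawn cluster that is not light by the empty set. The resulting random set satisfies the hypothesis of Lemma 3. By Lemmas 4(b) and 5, the expected $\mu$-mass of the clusters that are light and not quiet is at most $1/(4k)$. So each draw is accepted with conditional probability at least $1/2$.

There are at most $(p+1)^kkJ$ rounds in all. We have $(p+1)^k\le2^{J/4}$ and $kJ\le2^{J/2}$. Hence every round accepts a draw, except with probability $2^{-J/4}\le1/p$. Assume that this happens.

Among the inputs to Algorithm 1 that are contained in $S$, choose a maximal one, $G$. Put $R=S\setminus G$. If $R$ is empty, every round of this run is good. Otherwise $|G|<k$, and maximality gives $R\cap Z=\emptyset$. Then, in every round of this run, $S\setminus W=R$ and all clusters contained in $R$ are light.

Suppose that, at the start of a stage, $R$ is partitioned into clusters. We claim that in some round of the stage all the parts are quiet. If not, some part has its weight doubled at least $J/k$ times. The total weight starts at $|\mathcal C|\le p^k$ and grows by a factor of at most $1+1/(2k)$ per round. Thus

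$$2^{J/k}\le p^ke^{J/(2k)}\le p^k2^{3J/(4k)}.$$

This gives $J\le4k^2\log_2p$, contrary to (3).

If $r=0$, take $R=S$. No cluster is exposed, so by Lemma 4(b) the claim holds in every round.

Now start with the partition of $R$ into singletons. In each stage, consider a round in which all parts are quiet. If they are pairwise unlinked, the round is good. Otherwise two parts are linked, and step 5 adds their union to $\mathcal C$. Merge them and pass to the next stage. At most $k-1$ merges are possible, so one of the $k$ stages contains a good round.

#### 8.2.3 The search

Fix the first good pair $(W^*,\mathcal C)$, and let $R_1,\dots,R_h$ be the parts of $R=S\setminus W^*$. This pair is determined by $X$, $S$ and the draws. In this subsection, all projections $Q_A$ are taken given $W^*$.

Apply (10) with $z=3|B|\log p$ and take a union bound. With probability at least $1-1/p$,

$$\|Q_Bu\|^2\le\nu|B|\quad\text{for all }|B|\le k,\qquad \nu=11\sigma^2\log p.\tag{11}$$

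The parts are pairwise unlinked, so

$$\sum_{i\ne j}\|Q_{R_i}Q_{R_j}\|^2\le2\lambda^2k^2\le\tfrac14.$$

Hence $\|\sum_jv_j\|^2\ge\frac12\sum_j\|v_j\|^2$ whenever each $v_j$ lies in the range of $Q_{R_j}$. For $v=\sum_jv_j$ we also have $\|v\|^2=\sum_j\langle Q_{R_j}v,v_j\rangle$. By the Cauchy–Schwarz inequality, every union $A$ of parts therefore satisfies

$$Q_A\preceq2\sum_{R_j\subseteq A}Q_{R_j}.$$

In particular, if a cluster $B$ of size $b$ is linked to no part in $A$, then

$$\|Q_AQ_B\|^2\le2\lambda^2\sum_{R_j\subseteq A}(b+|R_j|)\le\frac b{256k}.$$

Suppose the search has reached a union $A$ of parts. Put $n=|R\setminus A|$ and $g=(I-P_{W^*\cup A})X\beta$. Assume that $\|g\|^2>16\nu n$. This forces $n\ge1$, because $g=0$ when $A=R$.

The vector $g$ lies in the range of $Q_R$, and $Q_{R_j}g=0$ for $R_j\subseteq A$. So $\|g\|^2\le2\sum_{R_j\not\subseteq A}\|Q_{R_j}g\|^2$. Some part $R_j$ outside $A$, of size $b$ say, therefore has

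$$\|Q_{R_j}g\|\ge\sqrt{b/(2n)}\,\|g\|.$$

On the other hand, a cluster $B$ of size $b$ that is linked to no part has $\|Q_Bg\|\le\frac1{16}\sqrt{b/n}\,\|g\|$.

The score of any cluster $B$ is $\|Q_Bg+Q_Bu-Q_BQ_Au\|$. For the unlinked clusters just considered, and also for $B=R_j$, the last two terms have total norm at most

$$\sqrt{\nu b}+\tfrac1{16}\sqrt{b/k}\sqrt{\nu k}=\tfrac{17}{16}\sqrt{\nu b}.$$

Since $4(2^{-1/2}-1/16)>17/8$, the part $R_j$ has a strictly higher score than every cluster of size $b$ that is linked to no part. The parts are quiet, so at most $kmN_b$ clusters of size $b$ are linked to some part. Hence $R_j$ is among the best $kmN_b+1$, and $A\cup R_j$ is a child of $A$.

Starting from $A=\emptyset$, we can repeat this step until $\|g\|^2\le16\nu n$. So $\mathcal L$ contains a set $D^*=W^*\cup A$ with

$$\|(I-P_{D^*})X\beta\|^2\le16\nu\,|S\setminus D^*|.\tag{12}$$

#### 8.2.4 Error bound

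Let $\hat D$ be the member of $\mathcal L$ chosen in step 3. The set $\hat D\cup D^*$ has the form $W\cup W^*\cup A$, with $W$ recorded and $|A|\le2k$. The family of all such sets does not depend on $u$. It has at most $(p+1)^{3k}kJ$ members, each of size at most $4kw+2k$. By (10), with probability at least $1-1/p$,

$$\xi^2:=\|P_{\hat D\cup D^*}u\|^2\le C\sigma^2(k\log p+rk^4).\tag{13}$$

Put $\Delta=X(\hat\beta-\beta)$ and $g=(I-P_{D^*})X\beta$. The choice of $\hat D$ gives $\|u-\Delta\|^2\le\|u+g\|^2$. The vector $\Delta+g$ lies in the range of $P_{\hat D\cup D^*}$. Hence

$$\|\Delta\|^2-\|g\|^2\le2\langle u,\Delta+g\rangle\le2\xi(\|\Delta\|+\|g\|),$$

so $\|\Delta\|\le\|g\|+2\xi$.

Finally, $\hat\beta-\beta$ has at most $L$ non-zero entries, so (7) gives $\|\hat\beta-\beta\|_\Sigma^2\le2\|\Delta\|^2/T$. Together with (12) and (13), this proves (6). The four exceptional events have total probability at most $4/p$. ∎

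### 8.3 Proof of Theorem 2

Work on the events of Section 8.2. For a set $D$, put $g_D=(I-P_D)X\beta$. By (7), every $D$ with $|D|\le k+2kw$ satisfies

$$\|g_D\|^2\ge T\tau|S\setminus D|/2.\tag{14}$$

Comparing with (12) shows that $S\subseteq D^*$. So $S$ is one of the sets examined by Algorithm 3.

Take any $D\ne S$ with $|D|\le k$, and put $j=|S\setminus D|\ge1$. Then $|D\setminus S|\le j$, and there are at most $p^{3j}$ such sets for each $j$. Apply (10) with $z=6j\log p$ to the projection on $g_D$ and to $P_{D\cup S}-P_S$. With probability at least $1-1/p$, for all $D$, both projections of $u$ have squared norm at most $\xi_j^2=20\sigma^2j\log p$. In that case

$$\|(I-P_D)y\|^2-\|(I-P_S)y\|^2\ge\|g_D\|^2-2\xi_j\|g_D\|-\xi_j^2.$$

By (14) and the condition on $\tau$, we have $\|g_D\|>3\xi_j$. The right side is then positive, so $\hat S=S$.

Each member of $\mathcal L$ has at most $(L+1)^k$ subsets of size at most $k$. The operation count therefore keeps its form. ∎

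### 8.4 Proofs of Theorems 3 and 4

#### 8.4.1 A bipartite embedding

Let $x$ have covariance matrix $\Sigma$. Let $h$ be a centred vector independent of $(x,u)$, with

$$\operatorname{Cov}(h_i,h_j)=-\Sigma_{ij}\quad(i\ne j),\qquad \operatorname{Var}(h)\succeq\|\Sigma\|I.\tag{15}$$

Put $x^\pm=h\pm x$. Both $x^+$ and $x^-$ have diagonal covariance matrices, so these $2p$ regressors have a bipartite covariance graph. The signal $x'\beta=\beta'(x^+-x^-)/2$ uses at most $2k$ of them.

A coefficient vector $(c^+,c^-)$ has prediction error

$$\mathcal R=\operatorname{Var}\big((c^++c^-)'h\big)+\|c^+-c^--\beta\|_\Sigma^2.$$

Let $\tilde c$ agree with $c^+-c^-$ where both $c_i^+$ and $c_i^-$ are non-zero, and vanish elsewhere. At the other indices, $|c_i^+-c_i^-|=|c_i^++c_i^-|$. So $\|\tilde c-(c^+-c^-)\|_\Sigma^2\le\|\Sigma\|\,\|c^++c^-\|^2$, which is at most the first term of $\mathcal R$. Consequently

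$$\|\tilde c-\beta\|_\Sigma^2\le2\mathcal R,\tag{16}$$

and $\tilde c$ has at most half as many non-zero entries as $(c^+,c^-)$.

#### 8.4.2 Proof of Theorem 3

(a) If $\mathcal G$ omits $K_{a,a}$, then $\Sigma\in\mathcal Q(0,2a,1)$. Apply Theorem 1 with $T=\lceil Ck^2\log p\rceil$. The output has at most $k$ non-zero entries, and its error is at most $\sigma^2$ with probability at least $2/3$. For $r=0$ the algorithm is deterministic. Each test, squared score and regression is computed from the data by Gaussian elimination, so its bit cost is polynomial in the input length.

(c) Take a 3-CNF formula with $n$ clauses, and fix $k\ge12$. Split the clauses into $k$ groups of size at most $\lceil n/k\rceil$. We may assume that each group is satisfiable.

Build an integer matrix $\Phi$ with one column for each group $i$ and each assignment of its variables that satisfies its clauses. Put $K=k8^{\lceil n/k\rceil}$. The number of columns satisfies $k\le p\le K$. There are two kinds of row.

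- For each group $i$, one row is 1 on the columns of that group and 0 elsewhere.
- For each pair $i<j$, one row encodes the values of their shared variables as a binary integer. This integer enters with a plus sign in the columns of group $i$ and with a minus sign in those of group $j$. The row is 0 elsewhere.

Let $v$ be 1 on rows of the first kind and 0 on the others. A representation of $v$ by at most $k$ columns must use exactly one column from each group, with coefficient 1. The remaining rows then force the assignments to agree. So such a representation exists if and only if the formula is satisfiable.

Every column has norm at most $K$. If $v$ is outside the span of some set of at most $k$ columns, its squared distance from that span is a ratio of positive integer Gram determinants. By Hadamard's inequality, this ratio is at least $K^{-2k}$.

Let $f_t$ be vectors of independent signs, and let $u_t=\pm\sigma$ with independent signs, where $\sigma=K^{-k}/2$. Generate

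$$x_t=\Phi'f_t,\qquad y_t=v'f_t+u_t.$$

This is a pure factor design with $r=k(k+1)/2$, and Assumptions 2 and 3 hold. If the formula is satisfiable, then (1) holds with a $k$-sparse $\beta$, and $\|c-\beta\|_\Sigma=\|\Phi c-v\|$ for every $c$. Any $k$-sparse vector with prediction error at most $2\sigma^2$ then identifies columns that span $v$.

Run the supposed algorithm, stopping it if it exceeds its time bound. Accept if it returns at most $k$ columns that span $v$, which can be checked exactly. Unsatisfiable formulas are never accepted, and satisfiable ones are accepted with probability at least $2/3$. For fixed $k$, the time is $2^{c'n/k}$ times a polynomial in $n$, with $c'$ independent of $k$. Taking $k$ large contradicts the randomized ETH.

(b) A subgraph-closed class that contains every biclique contains every bipartite graph. Start from the data in (c). For each observation, use fresh independent signs $\omega_i$ and $\omega_{ij}$, $i<j$, to form

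$$h_i=pK\omega_i+\sum_{j>i}\omega_{ij}-\sum_{j<i}\Sigma_{ij}\omega_{ji}.$$

Since $\|\Sigma\|\le pK^2$, (15) holds. The regressors $x^\pm$ are integer linear images of independent signs, so Assumptions 2 and 3 still hold. Run the supposed algorithm on them with sparsity $2k$. By (16), a successful run gives a $k$-sparse vector with error at most $2\sigma^2$ in the original design. The contradiction follows as in (c). ∎

#### 8.4.3 Proof of Theorem 4

With unit variances, $\|\Sigma\|\le\|\Sigma\|_F\le p$. Put $\kappa=p^2\sqrt T$. Then $h\sim N(0,\kappa I-\Sigma)$ satisfies (15).

Since $\Sigma$ is unknown, draw the $h_t$ from $N(0,\kappa I)$ instead. We have $-z-\log(1-z)\le z^2$ on $[0,1/2]$. So the Kullback–Leibler divergence of the first law of $(h_1,\dots,h_T)$ from the second is at most $T\|\Sigma\|_F^2/(2\kappa^2)$. By Pinsker's inequality, their total variation distance is at most $1/p$.

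Apply the given estimator to $(y,x^+,x^-)$ and return $\tilde c$. The result follows from (16). ∎
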